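# Dominating Manipulations under Borda: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator who knows the other votes only as partial orders has a *dominating manipulation* if some false vote never does worse than her true vote and sometimes does better. Conitzer, Walsh, and Xia (2011) showed that under Borda, with ties broken in a fixed order, it is NP-hard both to recognize such a vote and to decide whether one exists, even with at most four unknown pairs in each vote. We prove both statements by one short reduction from three-dimensional matching, using at most two unknown pairs in each vote. We also observe that with at most one unknown pair in each vote, the recognition problem is in P.

## Introduction

With three or more alternatives, every non-dictatorial voting rule under which each alternative can win is manipulable (Gibbard 1973; Satterthwaite 1975). Under Borda, a single voter who knows all the other votes can even find a manipulation in polynomial time, if one exists (Bartholdi, Tovey, and Trick 1989). Conitzer, Walsh, and Xia (2011) asked what happens when a little of this knowledge is withheld. Their main hardness result for Borda (their Theorem 4) concerns two problems. DOMINATION asks whether one given vote dominates another, and DOMINATING MANIPULATION asks whether any vote dominates the truthful one. Both are NP-hard when at most four pairs are unknown in each vote.

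Their paper proves the first statement by a reduction from exact cover and omits the proof of the second. The second needs an extra argument, because on a negative instance all false votes must be ruled out. An unprinted sketch in the arXiv source of their paper does this by enlarging the profile with partial votes and cyclic shifts. These are meant to penalize any vote that changes certain score differences.

In this paper, we prove both statements with one construction and no such enlargement. Two observations keep the argument short.

- The alternatives that encode the instance have a constant total score, and their average equals the score of a distinguished alternative $c$. Hence $c$ wins only if they all tie. This fact gives both the correctness of the encoding and the effect of the false vote.
- In two explicit extensions of the profile, the manipulator's favorite wins a many-way tie. These two extensions already rule out all false votes but one.

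The votes that adjust the scores are also simpler, since their multiplicities are constants and no scores have to be computed. The only outside result used in the hardness proof is the NP-completeness of three-dimensional matching. Table 1 lists our results. We do not revisit the separate results of Conitzer, Walsh, and Xia for other voting rules.

| Unknown pairs per vote | DOMINATION | DOMINATING MANIPULATION |
|---|---|---|
| At most 2 (hence also at most 4) | NP-hard (Theorem 1) | NP-hard (Theorem 1) |
| At most 1 | In P (Proposition 1) | Not settled here |

*Table 1: Results for Borda with partial orders and a fixed tie-breaking order.*

Several ingredients come from earlier work. From Conitzer, Walsh, and Xia we take the two votes $V$ and $U$, the tie-breaking order, and the score-adjusting pairs $W_a$. The aim of our last step is that of their sketch. Their reduction builds on that of Xia and Conitzer (2011) for the *possible winner* problem (Konczak and Lang 2005), which asks whether a given alternative wins in some extension of the partial votes.

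Dey and Misra (2017) used three-dimensional matching to show that the possible winner problem for Borda is NP-complete with two unknown pairs per vote, and they showed that it is in P with one. Chakraborty and Kolaitis (2020) also reduce from three-dimensional matching, with one partial vote per triple. We claim no novelty for encoding a matching in this way. Our contribution is to show that this encoding by itself confines the manipulator to a single false vote.

## Preliminaries

Let $\mathcal C=\{c_1,\ldots,c_m\}$ be the alternatives. A *vote* is a linear order on $\mathcal C$, and a *profile* is a list of votes, with repetitions allowed. We write $\cup$ for the concatenation of lists. Under *Borda*, a vote gives $m-i$ points to the alternative in position $i$. The winner $r(P)$ of a profile $P$ is the alternative with the most points, and ties go to the smallest index.

In the description of a vote, "Others" stands for the unlisted alternatives in order of index. The reverse of a vote $L$ is $\mathrm{Rev}(L)$. Together, $L$ and $\mathrm{Rev}(L)$ give $m-1$ points to every alternative.

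An instance of THREE-DIMENSIONAL MATCHING (3DM) consists of disjoint sets $X,Y,Z$, each of size $q\ge1$, and a list $T$ of triples from $X\times Y\times Z$. It asks for a *matching*, that is, $q$ triples of $T$ that contain each element exactly once. This problem is NP-complete (Karp 1972).

We may assume that **each $z\in Z$ occurs in at least three entries of $T$.** If some $z$ occurs in none, the answer is no, and we substitute the negative instance with $q=2$ and triples $(x_1,y_1,z_1),(x_1,y_1,z_2)$. We then list every triple three times, which does not change the answer.

## Manipulation with Partial Information

The manipulator has true preferences $V_M$. Her knowledge of the other voters is a profile $P_{po}$ of partial orders. A pair of alternatives is *unknown* in a partial order if the order does not compare them. An *extension* of $P_{po}$ replaces each partial order by a linear order containing it.

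**Definition 1** (Conitzer, Walsh, and Xia 2011). A vote $U$ *dominates* a vote $V$ if
$$r(P\cup\{U\})\succeq_{V_M} r(P\cup\{V\})$$
for all extensions $P$ of $P_{po}$, with strict preference for at least one. Given $P_{po}$ and $V_M$:

- DOMINATION asks whether a given vote $U$ dominates a given vote $V$.
- DOMINATING MANIPULATION asks whether some vote dominates $V_M$.

## Manipulation with Partial Orders

**Theorem 1.** *For Borda with a fixed tie-breaking order, DOMINATION and DOMINATING MANIPULATION with partial orders are NP-hard, even if each vote has at most two unknown pairs.*

**Proof.** Take a 3DM instance as above, let $A=X\cup Y\cup Z$, and fix any $w\in X$.

**Alternatives:** $\mathcal C=A\cup\{c,d\}$, indexed so that $c$ comes first and $w$ second in the tie-breaking order.

**The manipulator's votes:**
$$V=V_M=[w\succ c\succ d\succ\text{Others}],\qquad U=[w\succ d\succ c\succ\text{Others}].$$

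**The partial votes:** For each entry $t=(x,y,z)$ of $T$, take $L_t=[x\succ y\succ z\succ\text{Others}]$ and make the pairs $\{x,z\}$ and $\{y,z\}$ unknown. The resulting partial order has three extensions:

- $L_t$ itself, which we call *no move*;
- the *short move* $x\succ z\succ y$, in which $z$ takes one point from $y$;
- the *long move* $z\succ x\succ y$, in which $z$ takes one point from each of $x$ and $y$.

**The linear votes:** Add $\mathrm{Rev}(V)$ and every $\mathrm{Rev}(L_t)$. For $a\ne d$, the pair of votes
$$W_a=\{[a\succ d\succ\text{Others}],\ \mathrm{Rev}([d\succ a\succ\text{Others}])\}$$
gives $m$ points to $a$, $m-2$ to $d$, and $m-1$ to every other alternative. Add three copies of $W_a$ for each $a\in X\cup Y$, and two copies of $W_c$. This completes $P_{po}$, in polynomial time.

For an extension $P$, the *lead* of an alternative is its score minus the score of $c$ in $P\cup\{V\}$. If no move is made, then $V$ and the $L_t$ cancel against their reverses, so the leads are as follows.

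| Each $x\in X$ | Each $y\in Y$ | Each $z\in Z$ | $c$ | $d$ |
|:-:|:-:|:-:|:-:|:-:|
| $1$ | $1$ | $-2$ | $0$ | $-6q-4$ |

Moves only transfer points within $A$. Therefore, in every extension, the lead of $d$ is $-6q-4$ and **the leads in $A$ sum to zero**. Call an extension *level* if all leads in $A$ are zero.

**Step 1: A level extension exists if and only if a matching exists.** Given a matching, make long moves in its $q$ votes and no other moves. The result is level.

Conversely, in a level extension each $x$ has lost exactly one point, so there are $q$ long moves, one for each $x$. They account for all $q$ points lost by $Y$, so there are no short moves. Each $y$ has lost one point and each $z$ has gained two, so each lies in exactly one long move. The long moves thus form a matching.

**Step 2: $U$ dominates $V$ if and only if a level extension exists.** Replacing $V$ by $U$ only transfers one point from $c$ to $d$, and $d$ still trails $c$. In an extension that is not level, some element of $A$ has a positive lead, so the same element of $A$ wins under both votes. In a level extension, tie-breaking elects $c$ under $V$ and $w$ under $U$, and the manipulator prefers $w$.

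**Step 3: No vote other than $U$ can dominate $V$.** Consider two extensions.

- Make no moves. Then all of $X\cup Y$ have lead $1$.
- For each $z\in Z$, make short moves in three of the votes whose triple contains $z$, and make no other moves. Then all of $X\cup Z$ have lead $1$.

In both, no lead exceeds $1$, so $w$ wins under $V$ by tie-breaking. Moreover, each $a\in A$ ties with $w$ in at least one of the two.

Suppose that $V'$ dominates $V$. Let $g(a)$ be the points that $a$ receives from $V'$ minus those it receives from $V$. Since $w$ is the manipulator's favorite, it must still win both extensions under $V'$. Since $w$ is first in $V$, it cannot gain points. Hence
$$g(a)\le g(w)\le 0\qquad\text{for all }a\in A.$$
So no element of $A$ is ranked higher in $V'$ than in $V$. The elements of $A\setminus\{w\}$ fill the last $m-3$ positions of $V$, so by induction from the last position upward they all keep their positions. Taking any one of them as $a$ gives $g(w)=0$. Only $c$ and $d$ can therefore have moved, and $V'\neq V$ forces $V'=U$.

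By Steps 1 and 2, a matching exists if and only if $U$ dominates $V$. By Step 3, this holds if and only if some vote dominates $V_M$. $\Box$

For DOMINATION, the number two cannot be lowered unless P = NP. The following observation is independent of Theorem 1. It uses network flows, as do the plurality algorithm of Conitzer, Walsh, and Xia (2011) and the algorithms of Dey and Misra (2017).

**Proposition 1.** *For Borda with a fixed tie-breaking order, DOMINATION is in P if each vote has at most one unknown pair.*

**Proof.** If a vote has exactly one unknown pair, then the two alternatives are adjacent in both extensions, since a third alternative between them would make them comparable by transitivity. The vote thus awards fixed scores, plus one *free point* that may go to either of the two.

It suffices to decide, for all distinct $a$ and $b$, whether some extension elects $a$ under $V$ and $b$ under $U$. Try all values for the numbers of free points received by $a$ and by $b$; each is at most the number of votes. These values fix the scores of $a$ and $b$, so the comparisons between them can be checked directly. The remaining conditions are upper bounds on the number of free points received by each other alternative.

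Assigning each free point to one of its two alternatives, subject to these exact values and upper bounds, is an integral flow problem with lower and upper capacities. Such problems are solvable in polynomial time (Ahuja, Magnanti, and Orlin 1993). $\Box$

## Future Work

We have not determined the complexity of DOMINATING MANIPULATION for Borda with one unknown pair per vote. Proposition 1 places it in NP, but there are $m!$ votes to consider. It would also be interesting to know for which other scoring rules a few tied extensions suffice to rule out all false votes but one.
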